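# The Price of a Prune: An Optimal Law of Robustness for Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse network can fit $n$ noisy examples in dimension $d$ robustly only if its *effective parameter count* is of order at least $nd$ (Kumar, Luo and Sellke, 2024). This count adds the mutual information between mask and data to the number of surviving weights. The resulting barrier to pruning, like the Law of Robustness behind it, assumes that the inputs are a mixture of isoperimetric distributions.

We remove this assumption and find the optimal tradeoff for every distribution on every separable metric space. Each input has a *price*: the number of nats needed to name a set that contains it and has a neighborhood of small probability. We prove that the best robust learner uses a fixed Lipschitz predictor and memorizes exceptions, paying for each at its price. The upper and lower bounds agree after the two scale parameters in the price are changed by constant factors, and the upper bound is attained by pruning alone.

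We also prove a converse to the Law of Robustness. If the law holds for a distribution, then that distribution is close to a mixture of isoperimetric components. Both results follow from a structure theorem for arbitrary metric probability spaces.

## 1. Introduction

Trained networks contain much smaller subnetworks that perform as well (Frankle and Carbin, 2019), but such subnetworks have proved hard to select before training (Frankle et al., 2021). Kumar, Luo and Sellke (2024) proposed an information-theoretic reason. A mask chosen from the data stores information, and this information should be counted together with the weights. They called the sum $p_{\rm eff}$ and showed that it replaces the parameter count in the Law of Robustness of Bubeck and Sellke (2021). A network that fits below the noise level must have Lipschitz constant at least of order $\sqrt{nd/p_{\rm eff}}$. A mask that ignores the data must therefore keep many weights.

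This explanation rests on a strong hypothesis. The inputs must be a mixture of fewer than $n$ components, on each of which every Lipschitz function concentrates as it would on a $d$-dimensional sphere. Data with decaying spectra, uneven local dimension or non-Euclidean perturbations need not have this form with any useful constant. Three questions remain.

1. *How large is the barrier on a given distribution?* It is not known what should replace $d$ in general.
2. *Can pruning reach it?* Kumar et al. give one saturating example, and leave the optimal tradeoff and an optimal pruning rule open.
3. *Is isoperimetry the cause?* It might be one of several unrelated reasons for needing many parameters.

We answer all three. The dimension is replaced by a price $\pi(x)$ that varies from one input to another. Any robust learner must pay this price, in weights or in mask information, for each example that it memorizes. A pruning rule pays no more. Finally, inputs with high prices can always be divided into a limited number of concentrated components, so there is no other cause.

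## 2. Related Work

**Pruning and effective parameter count.** Kumar et al. (2024) is our starting point, and we use their definition of $p_{\rm eff}$. Their saturating example selects one neuron per training point from an exponentially wide random layer, for Gaussian inputs. Our pruning rule extends that idea to arbitrary distributions, using the Lipschitz envelopes of McShane (1934). The main work is to prove that no other learner does better.

**Laws of robustness.** Bubeck, Li and Nagaraj (2021) conjectured a law of robustness for two-layer networks. Bubeck and Sellke (2021) proved one for Lipschitz-parametrized classes and isoperimetric mixtures. Wu, Huang and Zhang (2023) drop isoperimetry and obtain a bound of order $\sqrt{n/p}$, which loses the factor $d$. A recent preprint (*A Modular Law of Robustness*, 2026) treats unequal isoperimetric constants, vector outputs and dependent samples, and still starts from a concentration hypothesis. Egosi, Yehudai and Shamir (2025) study robust memorization of worst-case datasets. We know of no earlier matching bounds for general distributions, and of no converse.

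**Mutual information and generalization bounds.** Controlling overfitting by mutual information goes back to Russo and Zou (2020) and Xu and Raginsky (2017). We use the one-example-at-a-time form of Bu, Zou and Veeravalli (2020).

**Concentration and decomposition.** Our structure theorem concerns the separation distances of Gromov (1999). Its qualitative ancestor is a result of Funano and Shioya (2013), which says that spaces without $k+1$ separated sets of fixed mass resemble, in the limit, spaces with at most $k$ points. Oveis Gharan and Trevisan (2014) partition graphs into expanders, with losses polynomial in $k$. Austin (2018) decomposes measures on product spaces into concentrated ones. We need an arbitrary metric, $k$ proportional to $n$, exponentially small exceptional sets, and only a constant loss in distance. Sets with small neighborhoods also appear in the near neighbor lower bounds of Panigrahy, Talwar and Wieder (2010).

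## 3. Contributions

- We give matching upper and lower bounds on the training loss attainable at a given Lipschitz constant and effective parameter count. They hold for every distribution of inputs and bounded labels, and every separable metric (Theorem 5.6).
- We prove that the isoperimetric mixture hypothesis is necessary for the Law of Robustness, up to logarithmic factors (Theorem 5.9).
- We show that every metric probability space has a partition into $k$ pieces on which all Lipschitz functions are nearly constant, apart from exceptions whose probability is exponentially small in their price (Theorem 5.5).
- We derive tight laws for Gaussian inputs with decaying spectra, where the isoperimetric bound is loose by a polynomial factor (Theorem 6.2).

## 4. Informally Stated Results & Implications

Section 5 contains the formal statements, and the appendices contain the proofs. We first recall what was known.

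**Theorem 4.1 (Kumar et al., 2024; informal).** *Suppose that the inputs are a mixture of $O(n/\log n)$ isoperimetric distributions in dimension $d$. With high probability, a learner that fits below the noise level by a constant margin has Lipschitz constant $\widetilde\Omega(\sqrt{nd/p_{\rm eff}})$.*

Call a set *isolated* if its $r$-neighborhood has probability at most $1/k$, where $r\asymp1/L$ and $k\asymp n$. An $L$-Lipschitz function can take any label value on such a set and return to its usual behavior within that neighborhood, which other training points are unlikely to enter. The price $\pi(x)$ is the length of the name of an isolated set containing $x$, in an essentially optimal code.

**Theorem 4.2 (Informal, optimal law).** *Take any distribution and any metric, and let $p_{\rm eff}\gg n\log^2n$. Up to an arbitrarily small error, the least training loss of an $L$-Lipschitz learner is the value of the following problem. Fix an $L$-Lipschitz predictor before seeing the data. Then erase its error on examples of your choice, paying $\pi(x_i)$ for each, with total budget $p_{\rm eff}$. The upper and lower bounds use different constants in $r\asymp1/L$ and $k\asymp n$.*

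**Theorem 4.3 (Informal, converse).** *If the conclusion of Theorem 4.1 holds for a bounded distribution with inverse polylogarithmic margin, then that distribution is close in total variation to a mixture of $\widetilde O(n)$ isoperimetric distributions in dimension $\widetilde\Omega(d)$.*

**Why a lower bound is not obvious.** A learner need not treat its examples separately. It might store many labels at once in a shared code or a complicated decision boundary, without ever isolating one example. Under isoperimetry this is impossible, because every Lipschitz function is almost constant. For a general distribution the Lipschitz functions can be very rich. We show that they are always close to step functions on one fixed partition, except on sets that are as costly to describe as the examples they contain.

### 4.1 Interpretation of the price

For isoperimetric inputs, almost every price is at least of order $d/L^2$. Memorizing a constant fraction of the examples then costs order $nd/L^2$, which is the original law. In general the prices vary. An optimal learner memorizes an example when the ratio of its squared error to its price exceeds a threshold.

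The price also measures the cost of choosing a mask without the data. Suppose that typical prices are about $D$. A data-independent mask must keep at least order $nD$ bits of trainable weights to fit below the noise robustly. This holds even if the architecture was built with full knowledge of the distribution. A data-dependent mask can keep just $n$ units and train nothing, but it must then carry order $nD$ nats.

## 5. Theoretical Results

### 5.1 Preliminaries

Throughout, $(\mathcal X,\rho)$ is a separable metric space and $\mu$ is a Borel probability measure on it. Sets are Borel, logarithms are natural, and $C$ denotes a sufficiently large absolute constant unless stated otherwise.

**Definition 5.1.** A measure satisfies *$c$-isoperimetry in dimension $d$* if every bounded $1$-Lipschitz $f$ obeys
$$\mathbb P(|f-\mathbb Ef|\ge t)\le2e^{-dt^2/(2c)}\qquad\text{for all }t\ge0 .$$

We use one standard fact from information theory.

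**Lemma 5.2.** *Let the dataset $\mathcal D$ contain independent inputs $x_1,\dots,x_n\sim\mu$, and let $W$ be a discrete random variable. Suppose that $\psi_w\ge0$ and $\mathbb E_\mu e^{\psi_w}\le e^A$ for every value $w$. Then*
$$\frac1n\sum_{i=1}^n\mathbb E\,\psi_W(x_i)\le\frac{I(W;\mathcal D)}n+A .$$

Indeed, the Donsker–Varadhan inequality gives $\mathbb E\psi_W(x_i)\le I(W;x_i)+A$, and independence gives $\sum_iI(W;x_i)\le I(W;\mathcal D)$.

### 5.2 Notation

The data $\mathcal D=((x_i,y_i))_{i\le n}$ are i.i.d. copies of a pair $(x,y)\in\mathcal X\times[-1,1]$ with $x\sim\mu$. We make no other assumption on them.

A *learner* outputs a mask and weights $W=(\mathbf m,\mathbf w)$ from a countable set. These determine a function $f^W:\mathcal X\to[-1,1]$. The function class may depend on the law of $(x,y)$, but not on the sample. The learner is *$L$-Lipschitz* if $f^W$ always is. Its *training loss* is
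$$\operatorname{err}(W)=\mathbb E\Big[\frac1n\sum_{i=1}^n\big(y_i-f^W(x_i)\big)^2\Big].$$

Let $N_{\mathbf m}$ be the number of weight settings allowed by $\mathbf m$. Following Kumar et al. (2024, Lemma 5.5),
$$p_{\rm eff}=I(\mathbf m;\mathcal D)+\mathbb E\log N_{\mathbf m}\ \ge\ I(W;\mathcal D).\tag{1}$$
Real weights with a Lipschitz parametrization reduce to this setting by rounding to a net of the $L$-Lipschitz members of the class, as in that paper.

**Definition 5.3 (Price).** Fix $r>0$ and an integer $k\ge2$. Write $S^r=\{x:\rho(x,S)<r\}$, and call $S$ *$(r,k)$-isolated* if $\mu(S^r)\le1/k$.

Choose disjoint isolated sets $S_1,S_2,\dots$ greedily. At step $t$, let $s_t$ be the supremum of the measures of isolated sets disjoint from $S_1,\dots,S_{t-1}$. Stop if $s_t=0$. Otherwise choose such a set $S_t$ with $\mu(S_t)\ge s_t/2$. The *price* is
$$\pi_{r,k}(x)=\begin{cases}\log\big(1/\mu(S_t)\big),&x\in S_t,\\ \infty,&x\notin\bigcup_tS_t.\end{cases}$$

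We omit $r$ and $k$ when they are clear. Every subset of an isolated set is isolated.

**Lemma 5.4.** *For every $u\ge0$:*

*(a) The set $\{\pi\le u\}$ is a disjoint union of at most $e^u$ isolated sets.*

*(b) Every isolated subset of $\{\pi>u\}$ has measure at most $2e^{-u}$.*

Thus the greedy code is essentially optimal. If any $e^u$ isolated sets cover a set $B$, then $\mu(B\cap\{\pi>u+t\})\le2e^{-t}$. All our results hold for every choice of the greedy sequence.

### 5.3 The Structure Theorem

The next theorem takes the place of the isoperimetry assumption.

**Theorem 5.5.** *For every $r>0$ and $k\ge2$ there is a partition of $\mathcal X$ into at most $k$ pieces with the following property. For every $L$-Lipschitz $f:\mathcal X\to\mathbb R$ there is a function $\bar f$, constant on each piece and with values between $\inf f$ and $\sup f$, such that*
$$\mu\big(|f-\bar f|>24rL\ \text{ and }\ \pi_{r,k}>u\big)\le\exp\big(3\log^2(2k)-u\big)\qquad\text{for all }u\ge0 .$$

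The same partition works for all $f$ and all $u$.

The proof, in Appendix A, considers *cores*: sets on which Lipschitz functions concentrate moderately well, and which have no large isolated subset. We compare two cores by the medians that Lipschitz functions take on them. A packing argument shows that every core is close to one of fewer than $k$ representatives, and these define the partition. A set on which $f$ is far above or far below $\bar f$ then contains no core. Splitting it repeatedly produces a sizable isolated subset, to which Lemma 5.4 applies. This last step turns moderate concentration into exponential concentration.

### 5.4 Main Result

For $\lambda>0$, define the *capped risk* of a predictor $h$ by
$$\mathcal R^\lambda_{r,k}(h)=\mathbb E\min\big\{(y-h(x))^2,\ \lambda\,\pi_{r,k}(x)\big\}.$$
Each example either keeps its error or is bought at its price, with $\lambda$ converting nats to loss. The value at a budget of $R$ nats per example is
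$$\Phi_{r,k}(R,L)=\sup_{\lambda>0}\Big\{\inf_h\mathcal R^\lambda_{r,k}(h)-\lambda R\Big\},$$
where $h$ ranges over the $L$-Lipschitz functions $\mathcal X\to[-1,1]$.

Let $\mathcal E_n(R,L)$ be the infimum of $\operatorname{err}(W)$ over all $L$-Lipschitz learners with $p_{\rm eff}\le nR$.

**Theorem 5.6 (Optimal law of robustness).** *Let $\epsilon\in(0,1)$, $L>0$, $n\ge C\epsilon^{-2}$ and $R\ge C\epsilon^{-1}\log^2n$. For every distribution of $(x,y)$,*
$$\Phi_{r_-,k_-}(R,L)-\epsilon\ \le\ \mathcal E_n(R,L)\ \le\ \Phi_{r_+,k_+}(R,L)+\epsilon ,$$
*where*
$$r_-=\frac{\epsilon}{600L},\qquad k_-=\Big\lfloor\frac{\epsilon^2n}{600}\Big\rfloor,\qquad r_+=\frac2L,\qquad k_+=\Big\lceil\frac{8n}\epsilon\Big\rceil .$$
*The upper bound holds even for learners that keep at most $n$ prunable units of a network chosen independently of the sample, and train no weights.*

The theorem follows from two lemmas, proved in Appendix B. The first says that every robust learner generalizes in capped risk.

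**Lemma 5.7.** *For every $L$-Lipschitz learner, $r>0$, $k\ge2$ and $\lambda\in(0,1]$,*
$$\operatorname{err}(W)+\lambda\frac{p_{\rm eff}}n\ \ge\ \mathbb E\,\mathcal R^\lambda_{r,k}(f^W)-192rL-8\sqrt{\frac kn}-2\lambda\Big(3\log^2(2k)+\log\frac5\lambda\Big).$$

The second says that pruning attains the capped risk.

**Lemma 5.8.** *For every $L$-Lipschitz $h:\mathcal X\to[-1,1]$, $k\ge2$ and $\lambda\in(0,1]$, there is an $L$-Lipschitz pruning rule with*
$$\operatorname{err}(W)+\lambda\frac{p_{\rm eff}}n\ \le\ \mathcal R^\lambda_{2/L,k}(h)+\frac{4n}k+2\lambda\log\frac5\lambda .$$

The coefficient of $p_{\rm eff}$ is the same in both lemmas. One nat of effective parameter count buys one nat of price.

### 5.5 A Converse to the Law of Robustness

**Theorem 5.9.** *Let $\mathcal X$ have diameter at most $2$, and let the labels be uniform signs independent of the inputs. Let $d\ge1$ and $\epsilon\in(0,1)$. Suppose that, for every $L>0$, every $L$-Lipschitz learner satisfies*
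$$p_{\rm eff}\le\frac{nd}{L^2}\quad\Longrightarrow\quad\operatorname{err}(W)\ge1-\epsilon .$$
*Put $k=\lceil4n/\epsilon\rceil$. Then $\mu$ is within total variation distance $4\epsilon\log_2(2d)$ of a mixture of at most $k$ measures, each satisfying $(C\log^2k)$-isoperimetry in dimension $d$.*

The hypothesis is the Law of Robustness, with its constants absorbed into $d$. The conclusion is the assumption under which that law was originally proved. For inverse polylogarithmic $\epsilon$, the two are therefore equivalent up to polylogarithmic changes in the dimension, the sample size and the margin. The proof is in Appendix C.

### 5.6 Discussion

**Adversarial accuracy.** The lower bound also constrains discontinuous classifiers. Let a classifier have decision regions $B_+$ and $B_-$, and clip $(\rho(x,B_-)-\rho(x,B_+))/t$ to $[-1,1]$. The result is $2/t$-Lipschitz. It equals $y_i$ at every example that is classified correctly throughout its ball of radius $t$, and it contains no more information than the classifier.

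**Information need not come from training.** Our optimal mask is found by checking which unit responds to each example. So a mask can carry a great deal of information even though no weight has been trained. To apply the barrier to a method that reads the data, one must separately bound the information in its mask.

**Limitations.** The network in the upper bound depends on the distribution and may be exponentially wide. Its units are distance functions, which may be costly to evaluate. We therefore characterize the barriers that hold for all architectures, and a particular architecture may face larger ones. We do not prove that lottery tickets are computationally hard to find. The results concern expected training loss, and do not resolve budgets below order $n\log^2n$. If the price changes abruptly between the two scales in Theorem 5.6, the bounds locate that transition only up to constant factors in $L$ and $n$.

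## 6. Examples

### 6.1 Isoperimetric mixtures and other metrics

**Proposition 6.1.** *If $\mu$ is a mixture of $k_0$ measures satisfying $c$-isoperimetry in dimension $d$, then*
$$\mu(\pi_{r,k}\le u)\le\frac{2k_0}k+4\exp\Big(u-\frac{dr^2}{8c}\Big).$$

With Theorem 5.6, this recovers the rate in Theorem 4.1 for constant margins and $p_{\rm eff}\gg n\log^2n$.

The metric matters. On the uniform cube $\{\pm1\}^d$ with normalized Hamming distance, the proposition gives prices of order at least $r^2d$. Now use the $\ell_\infty$ distance, with $r\le2$ and $k\le2^d$. Every subcube that fixes the first $\lceil\log_2k\rceil$ coordinates is isolated. Typical prices are then $O(\log k)$, and the dimension disappears from the law.

### 6.2 Decaying spectra

Let $\mu=\mathsf N(0,\Sigma)$ on Euclidean $\mathbb R^d$, with independent uniform signs as labels. Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $\Sigma\neq0$, padded with zeros, and put $T_R=\nu_1+\dots+\nu_R$.

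**Theorem 6.2.** *For each $\epsilon\in(0,1)$ there is $C_\epsilon$ such that the following hold for all $n\ge C_\epsilon$ and integers $R\ge C_\epsilon\log^2n$.*

*(a) Every learner with $p_{\rm eff}\le nR$ and Lipschitz constant at most $1/(C_\epsilon\sqrt{T_R})$ has training loss at least $1-\epsilon$.*

*(b) If $T_{\lfloor R/4\rfloor}\ge2T_{\lceil C_\epsilon\log n\rceil}$, then some pruning rule with $p_{\rm eff}\le nR$ and Lipschitz constant at most $32/\sqrt{T_R}$ has training loss at most $\epsilon$.*

A budget of $R$ nats per example thus buys the robustness available in the top $R$ principal components. Take $\nu_j\propto j^{-\alpha}$ with total variance one, and $n\log^3n\le p_{\rm eff}\le nd$. The condition in (b) holds for large $n$ when $\alpha\le1$, and we obtain the following orders.

| Spectrum | Theorem 4.1 applied with $c=d\nu_1$ | Optimal Lipschitz constant |
|---|---|---|
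| $\alpha=0$ | $\sqrt{nd/p_{\rm eff}}$ | $\sqrt{nd/p_{\rm eff}}$ |
| $0<\alpha<1$ | $\sqrt{nd^{1-\alpha}/p_{\rm eff}}$ | $(nd/p_{\rm eff})^{(1-\alpha)/2}$ |
| $\alpha=1$ | $\sqrt{n\log d/p_{\rm eff}}$ | $\sqrt{\log d/\log(p_{\rm eff}/n)}$ |

**Takeaways.** No single effective dimension describes these distributions, since the exponent in the law itself changes. The price at the relevant radius gives the correct answer in each case.

## Impact Statement

This work is theoretical. It identifies the distributions on which compression must reduce the robustness of a model that memorizes its training data. It gives no robustness guarantee for any deployed model.

## A. Proof of Theorem 5.5

### A.1 Proof of Lemma 5.4

The sets $S_t$ are disjoint, so at most $e^u$ of them have measure at least $e^{-u}$. This proves (a).

For (b), let $A\subseteq\{\pi>u\}$ be isolated. If $A$ meets some $S_t$, take the first such $t$. Then $A$ was available at step $t$, so
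$$\mu(A)\le s_t\le2\mu(S_t)<2e^{-u}.$$
Otherwise $\mu(A)\le s_t$ for every $t$. Either the process stops with $s_t=0$, or $s_t\le2\mu(S_t)\to0$. In both cases $\mu(A)=0$. ∎

### A.2 Cores

Put $\Delta=2r$, $\tau=k^{-2}$ and $H=\lceil\log_2k\rceil$. Sets at distance at least $\Delta$ have disjoint $r$-neighborhoods. Hence
$$\text{among any $k$ sets at pairwise distance at least $\Delta$, one is isolated.}\tag{2}$$

Call a set $S$ of positive measure a *core* if

1. any two subsets of $S$ of measure at least $\tau\mu(S)$ are at distance less than $\Delta$; and
2. no subset of $S$ of measure at least $\mu(S)/2$ is isolated.

**Lemma A.1.** *If $A$ contains no core, then it has an isolated subset of measure at least $\tau^H\mu(A)$.*

*Proof.* Suppose not, so that in particular $\mu(A)>0$. Consider any $S\subseteq A$ with $\mu(S)\ge\tau^{H-1}\mu(A)$. It satisfies condition 2, because $\tau\le1/2$. It is not a core, so it fails condition 1. It therefore has two subsets at distance at least $\Delta$, each of measure at least $\tau\mu(S)$.

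Start from $A$ and split every current set in this way, for $H$ rounds. We obtain $2^H\ge k$ sets at pairwise distance at least $\Delta$, each of measure at least $\tau^H\mu(A)$. By (2) one is isolated, a contradiction. ∎

Write $\mu_S=\mu(\cdot\mid S)$, and let $\operatorname{med}_Sf$ be the smallest median of $f$ under $\mu_S$. If $S$ is a core and $f$ is $1$-Lipschitz, then
$$\mu_S\big(|f-\operatorname{med}_Sf|\ge\Delta\big)<2\tau.\tag{3}$$
To see this, note that $\{f\le\operatorname{med}_Sf\}$ has $\mu_S$-measure at least $1/2$ and is at distance at least $\Delta$ from $\{f\ge\operatorname{med}_Sf+\Delta\}$. By condition 1, the latter set has $\mu_S$-measure less than $\tau$. The lower tail is treated in the same way.

For cores $S$ and $S'$, define
$$\delta(S,S')=\sup_{\operatorname{Lip}(f)\le1}\big|\operatorname{med}_Sf-\operatorname{med}_{S'}f\big| .$$
This satisfies the triangle inequality. It is finite, since it is at most the diameter of any ball that has measure greater than $1/2$ under both $\mu_S$ and $\mu_{S'}$.

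**Lemma A.2.** *There are no $k$ cores whose pairwise $\delta$-distances all exceed $3\Delta$.*

*Proof.* Suppose that $Q_1,\dots,Q_k$ are such cores. For each pair choose a $1$-Lipschitz function $f_{ab}=f_{ba}$ whose medians on $Q_a$ and $Q_b$ differ by more than $3\Delta$. Set
$$Q_a'=\big\{x\in Q_a:\ |f_{ab}(x)-\operatorname{med}_{Q_a}f_{ab}|<\Delta\text{ for all }b\ne a\big\}.$$
By (3), $\mu_{Q_a}(Q_a')\ge1-2(k-1)/k^2\ge1/2$. By condition 2, no $Q_a'$ is isolated. But for $x\in Q_a'$ and $x'\in Q_b'$,
$$\rho(x,x')\ge|f_{ab}(x)-f_{ab}(x')|>\Delta .$$
This contradicts (2). ∎

### A.3 The partition

Suppose first that cores exist. By Lemma A.2, there is a maximal family $Q_1,\dots,Q_q$ of cores at pairwise $\delta$-distance greater than $3\Delta$, and $q<k$. Every core is within $3\Delta$ of one of them.

For each $a<b$, choose a $1$-Lipschitz function $g_{ab}$ whose medians on $Q_a$ and $Q_b$ differ by at least $\delta(Q_a,Q_b)-\Delta$. Let $\mathcal G$ be the collection of these functions, so that $|\mathcal G|<k^2/2$. Define vectors
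$$G(x)=(g(x))_{g\in\mathcal G},\qquad v_a=(\operatorname{med}_{Q_a}g)_{g\in\mathcal G}.$$
By construction,
$$\delta(Q_a,Q_b)\le\|v_a-v_b\|_\infty+\Delta.\tag{4}$$
Assign $x$ to the piece $\mathcal X_a$ for which $\|G(x)-v_a\|_\infty$ is smallest, breaking ties by index. If $q=1$, there is a single piece.

**Lemma A.3.** *Every core $S\subseteq\mathcal X_a$ satisfies $\delta(S,Q_a)\le12\Delta$.*

*Proof.* Choose $b$ with $\delta(S,Q_b)\le3\Delta$. Since $2\tau|\mathcal G|<1$, (3) gives a point $x\in S$ with $|g(x)-\operatorname{med}_Sg|<\Delta$ for every $g\in\mathcal G$. Hence $\|G(x)-v_b\|_\infty\le4\Delta$.

Because $x\in\mathcal X_a$, we also have $\|G(x)-v_a\|_\infty\le4\Delta$. So $\|v_a-v_b\|_\infty\le8\Delta$, and (4) gives $\delta(Q_a,Q_b)\le9\Delta$. The triangle inequality finishes the proof. ∎

### A.4 Completing the proof

By scaling, assume that $f$ is $1$-Lipschitz. Set $\bar f=\operatorname{med}_{Q_a}f$ on $\mathcal X_a$. The set $\{|f-\bar f|>24r\}$ is the union of the at most $2k$ sets
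$$\mathcal X_a\cap\{f>\operatorname{med}_{Q_a}f+12\Delta\},\qquad\mathcal X_a\cap\{f<\operatorname{med}_{Q_a}f-12\Delta\}.$$
None of them contains a core. The median of $f$ on such a core would differ from $\operatorname{med}_{Q_a}f$ by more than $12\Delta$, contrary to Lemma A.3.

If $\mathcal X$ has no cores, use a single piece and set $\bar f=\operatorname{med}_{\mathcal X}f$. The exceptional set then contains no core either.

Let $A$ be one of these core-free sets, intersected with $\{\pi>u\}$. Lemma A.1 and Lemma 5.4(b) give $\tau^H\mu(A)\le2e^{-u}$. Summing over the sets,
$$\mu\big(|f-\bar f|>24r,\ \pi>u\big)\le4k^{2H+1}e^{-u}.$$
Finally,
$$\log(4k^{2H+1})\le\tfrac2{\log2}\log^2k+3\log k+\log4\le3\log^2(2k).\qquad∎$$

## B. Proof of Theorem 5.6

### B.1 Proof of Lemma 5.7

Let $\pi=\pi_{r,k}$ and $\tilde\pi=\min\{\pi,4/\lambda\}$. For $v\in[-1,1]$ put
$$\ell(v;x,y)=\min\{(y-v)^2,\lambda\pi(x)\}.$$
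This function is $4$-Lipschitz in $v$ and takes values in $[0,\lambda\tilde\pi(x)]$. Write $P\ell(f)$ and $P_n\ell(f)$ for the population and sample averages of $\ell(f(x);x,y)$.

For an $L$-Lipschitz $f:\mathcal X\to[-1,1]$, take $\bar f$ from Theorem 5.5 and set
$$\psi_f=\tilde\pi\cdot\mathbf 1\{|f-\bar f|>24rL\}.$$
At every point,
$$\big|\ell(f(x);x,y)-\ell(\bar f(x);x,y)\big|\le96rL+\lambda\psi_f(x).\tag{5}$$

**The exceptions are paid for by information.** Put $A=3\log^2(2k)+\log(5/\lambda)$. Theorem 5.5 gives
$$\mathbb E_\mu e^{\psi_f}=1+\int_0^{4/\lambda}e^u\,\mu(\psi_f>u)\,du\le1+\frac4\lambda e^{3\log^2(2k)}\le e^A .$$
Jensen's inequality gives the first bound below, and Lemma 5.2 with (1) gives the second:
$$\mathbb E_\mu\psi_f\le A,\qquad\frac1n\sum_i\mathbb E\,\psi_{f^W}(x_i)\le\frac{p_{\rm eff}}n+A.\tag{6}$$

**The step function generalizes.** Let $\mathcal S$ be the class of $[-1,1]$-valued functions that are constant on each piece $\mathcal X_a$. Let $\xi_i$ be independent uniform signs. Symmetrization and contraction (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9) give
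$$\mathbb E\sup_{g\in\mathcal S}(P-P_n)\ell(g)\le\frac8n\sum_a\mathbb E\Big|\sum_{i:x_i\in\mathcal X_a}\xi_i\Big|\le\frac8n\sum_a\sqrt{n\mu(\mathcal X_a)}\le8\sqrt{\frac kn}.\tag{7}$$

Combining (5), (6) and (7),
$$\begin{aligned}\mathbb E\,P\ell(f^W)&\le\mathbb E\,P\ell(\overline{f^W})+96rL+\lambda A\\&\le\mathbb E\,P_n\ell(\overline{f^W})+96rL+\lambda A+8\sqrt{k/n}\\&\le\mathbb E\,P_n\ell(f^W)+192rL+2\lambda A+\lambda\,p_{\rm eff}/n+8\sqrt{k/n}.\end{aligned}$$
The left side is $\mathbb E\,\mathcal R^\lambda_{r,k}(f^W)$, and $\mathbb E\,P_n\ell(f^W)\le\operatorname{err}(W)$. ∎

### B.2 The pruning rule

Fix an $L$-Lipschitz $h:\mathcal X\to[-1,1]$, finitely many nonempty $(2/L,k)$-isolated sets $S_t$, and a finite set $V\subset[-1,1]$. The network has one unit for each pair $(t,v)$ with $v\in V$. A mask $\mathbf m$ is a set of units, and the masked network computes
$$f_{\mathbf m}(x)=\min\Big\{\min_{(t,v)\in\mathbf m}\big(v+L\rho(x,S_t)\big),\ \max\Big\{h(x),\max_{(t,v)\in\mathbf m}\big(v-L\rho(x,S_t)\big)\Big\}\Big\}.$$
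The empty mask gives $h$. Every $f_{\mathbf m}$ is $L$-Lipschitz and takes values in $[-1,1]$.

A *pruning rule* is a fixed measurable map $\omega$ that sends an example $(x,y)$ either to $\varnothing$ or to a unit $(t,v)$ with $x\in S_t$. The mask consists of the units selected by the training examples.

**Lemma B.1.** *A pruning rule has $p_{\rm eff}\le n\operatorname{Ent}(\omega(x,y))$, where $\operatorname{Ent}$ is Shannon entropy. For each $i$, with probability at least $1-n/k$,*
$$f_{\mathbf m}(x_i)=\begin{cases}v,&\omega(x_i,y_i)=(t,v),\\ h(x_i),&\omega(x_i,y_i)=\varnothing.\end{cases}$$

*Proof.* No weights are trained, so $p_{\rm eff}=I(\mathbf m;\mathcal D)$. The mask is a function of $n$ copies of $\omega(x,y)$, which gives the first claim.

For $j\ne i$, the unit selected by example $j$ is independent of $x_i$. So $x_i$ lies in the $(2/L)$-neighborhood of that unit's set with probability at most $1/k$. Suppose that this happens for no $j\neq i$. At $x_i$, each of those units contributes at least $1$ to the inner minimum and at most $-1$ to the inner maximum, so it has no effect. The unit selected by example $i$, if there is one, contributes $v$ to both. ∎

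### B.3 Proof of Lemma 5.8

Let $\pi=\pi_{2/L,k}$, and use those sets $S_t$ from Definition 5.3 whose price is below $4/\lambda$. There are finitely many. Divide $[-1,1]$ into $q=\lceil\lambda^{-1/2}\rceil$ equal intervals, and let $V$ be the set of their midpoints.

Let $E$ be the event $(y-h(x))^2>\lambda\pi(x)$. On $E$, let $\omega$ select the set $S_t$ containing $x$ and the point of $V$ nearest to $y$. Off $E$, let $\omega=\varnothing$. The squared rounding error is at most $\lambda$, so Lemma B.1 gives
$$\operatorname{err}(W)\le\mathbb E\big[(y-h(x))^2\mathbf 1_{E^c}\big]+\lambda+\frac{4n}k .$$

Give mass $1/2$ to $\varnothing$ and mass $\mu(S_t)/(2q)$ to each unit $(t,v)$. These masses sum to at most one. Entropy is at most cross-entropy, so
$$\frac{p_{\rm eff}}n\le\operatorname{Ent}(\omega)\le\mathbb E[\pi(x)\mathbf 1_E]+\log(2q).$$
Multiply this by $\lambda$ and add the previous bound. The two expectations sum to $\mathcal R^\lambda_{2/L,k}(h)$, and $1+\log(2q)\le2\log(5/\lambda)$. ∎

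### B.4 Completing the proof

Taking $h=0$ shows that $\inf_h\mathcal R^\lambda_{r,k}(h)\le1$. Letting $\lambda\to0$ shows that $\Phi\ge0$. So the supremum defining $\Phi$ may be restricted to $\lambda\le1/R$. For such $\lambda$, the assumptions on $n$ and $R$ give
$$2\lambda\big(3\log^2(2n)+\log(5/\lambda)\big)\le\epsilon/3.\tag{8}$$

**Lower bound.** We have $192r_-L\le\epsilon/3$ and $8\sqrt{k_-/n}\le\epsilon/3$. By Lemma 5.7 and (8), every $L$-Lipschitz learner with $p_{\rm eff}\le nR$ satisfies
$$\operatorname{err}(W)\ge\inf_h\mathcal R^\lambda_{r_-,k_-}(h)-\lambda R-\epsilon .$$
Take the supremum over $\lambda\le1/R$.

**Upper bound.** Allow a random choice among finitely many pruning rules, made independently of the data and recorded in the mask. Both $\operatorname{err}$ and $p_{\rm eff}$ average under such a choice. Let $e(R')$ be the infimum of the training loss over these learners with $p_{\rm eff}\le nR'$. Then $e$ is convex and nonincreasing on $[0,\infty)$, with values in $[0,1]$.

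A supporting line at $R$ gives $\lambda\ge0$ such that
$$e(R)+\lambda R\le e(R')+\lambda R'\qquad\text{for all }R'\ge0 .$$
Taking $R'=0$ shows that $\lambda\le1/R$. If $\lambda>0$, then Lemma 5.8, (8) and $4n/k_+\le\epsilon/2$ give
$$e(R)\le\inf_h\mathcal R^\lambda_{r_+,k_+}(h)-\lambda R+\epsilon\le\Phi_{r_+,k_+}(R,L)+\epsilon .$$
If $\lambda=0$, then $e(R)$ is at most the loss of every pruning rule. Lemma 5.8 at any $\lambda'\in(0,1/R]$ gives $e(R)\le\Phi_{r_+,k_+}(R,L)+\lambda'R+\epsilon$, and we let $\lambda'\to0$.

Since $\mathcal E_n(R,L)\le e(R)$, the theorem follows. ∎

## C. Proof of Theorem 5.9

For $j=0,\dots,J$ with $J=\lfloor\log_2d\rfloor$, set
$$u_j=4^j\cdot8\log^2(2k),\qquad r_j=\sqrt{8u_j/d},\qquad G_j=\{\pi_{r_j,k}>u_j\}.$$

**Most inputs are expensive at each scale.** By Lemma 5.4(a), $G_j^c$ is a union of at most $e^{u_j}$ sets that are $(r_j,k)$-isolated. Apply Lemma B.1 with $L=2/r_j$, $h=0$ and $V=\{\pm1\}$, letting every example in $G_j^c$ select its set and its label. This learner has
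$$p_{\rm eff}\le n\log(1+2e^{u_j})\le2nu_j=\frac{nd}{L^2},\qquad\operatorname{err}(W)\le\mu(G_j)+\frac{4n}k\le\mu(G_j)+\epsilon .$$
The hypothesis therefore gives $\mu(G_j)\ge1-2\epsilon$.

**The components.** Let $(\mathcal X^j_a)_a$ be the partition given by Theorem 5.5 for $(r_j,k)$. Define
$$Y^j_{ab}=G_0\cap\mathcal X^0_a\cap G_j\cap\mathcal X^j_b .$$
Remove from $\mathcal X$ every $G_j^c$, and every $Y^j_{ab}$ of measure less than $\epsilon/k^2$. Let $K_a$ be what remains of $\mathcal X^0_a$. Then remove every $K_a$ of measure less than $\epsilon/k$.

The total measure removed is at most $3\epsilon(J+1)+\epsilon\le4\epsilon\log_2(2d)$. If this bound is at least one, the theorem is trivial. Otherwise, conditioning on the remaining set changes $\mu$ by at most this amount in total variation. The result is a mixture of at most $k$ measures $\mu_a=\mu(\cdot\mid K_a)$.

**Each component is isoperimetric.** Let $f$ be $1$-Lipschitz. Let $c^j_b$ be the value on $\mathcal X^j_b$ of its step function $\bar f_j$ at scale $j$, and let
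$$B_j=G_j\cap\{|f-\bar f_j|>24r_j\}.$$
Theorem 5.5 gives $\mu(B_j)\le e^{-u_j/2}$.

A set $Y^j_{ab}$ that was not removed has measure at least $\epsilon/k^2\ge4/k^3>2e^{-u_0/2}$. It therefore contains a point outside $B_0\cup B_j$. Evaluating $f$ there gives $|c^j_b-c^0_a|\le48r_j$. Every point of $K_a$ lies in such a set, so
$$\mu_a\big(|f-c^0_a|>72r_j\big)\le\frac k\epsilon\,\mu(B_j)\le e^{-u_j/4}=e^{-dr_j^2/32}.\tag{9}$$

Now consider the tail $\mu_a(|f-c^0_a|>t)$.

- If $t>2$, it is zero, because $\mathcal X$ has diameter at most $2$.
- If $72r_0\le t\le2$, then $72r_j\le t<144r_j$ for some $j\le J$, since $r_J>2$. By (9), the tail is at most $e^{-dt^2/C}$.
- If $t<72r_0$, then $dt^2\le8\cdot72^2u_0$, and we bound the tail by one.

In all cases the tail is at most $2\exp(-dt^2/(Cu_0))$. Replacing $c^0_a$ by the mean of $f$ changes only the absolute constant (Vershynin, 2018, Lemma 2.6.8). Since $u_0=8\log^2(2k)$, this is the claimed isoperimetry. ∎

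## D. Proofs for Section 6

### D.1 Proof of Proposition 6.1

The components of weight at most $2/k$ have total weight at most $2k_0/k$. Let $\mu'$ be any other component, and let $S$ be isolated. Then $\mu'(S^r)<1/2$.

The function $\min\{\rho(\cdot,S),r\}$ vanishes on $S$ and equals $r$ with $\mu'$-probability greater than $1/2$. One of these two values is at least $r/2$ from its mean. Hence
$$\min\{\mu'(S),1/2\}\le2e^{-dr^2/(8c)},$$
which implies $\mu'(S)\le4e^{-dr^2/(8c)}$. Now apply Lemma 5.4(a). ∎

### D.2 Proof of Theorem 6.2

We use the following Gaussian facts (Ledoux, 2001). Consider a $1$-Lipschitz function of a Gaussian vector whose largest variance is $\nu$. It has variance at most $\nu$. It deviates from its mean, or from its median, by at least $t$ in a given direction with probability at most $e^{-t^2/(2\nu)}$. We also use that $T_R/R$ is nonincreasing and that $\nu_{R+1}\le T_R/R$.

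**Part (a).** Set
$$\eta=\epsilon/9,\qquad M=\lceil R/\eta\rceil,\qquad r=4\sqrt{T_M/\eta},\qquad k=\lfloor\eta^2n/64\rfloor\ge4 .$$
Write $x=(x',x'')$, where $x'$ consists of the top $M$ principal coordinates. By Markov's inequality, the set $G=\{\|x'\|^2\le T_M/\eta\}$ has measure at least $1-\eta$.

Suppose that $\mu(S\cap G)\ge e^{-2M}$. Let $\varphi(x'')$ be the distance from $x''$ to the projection of $S\cap G$ onto the remaining coordinates. It vanishes with probability at least $e^{-2M}$, so its median is at most $2\sqrt{M\nu_{M+1}}\le2\sqrt{T_M}$. With probability at least $1/2-\eta>1/4$, we have both $x\in G$ and $\varphi(x'')\le2\sqrt{T_M}$. In that case
$$\rho(x,S)\le2\sqrt{T_M/\eta}+2\sqrt{T_M}<r .$$
So $S$ is not isolated. Lemma 5.4(a) now gives $\mu(\pi\le M)\le\eta+e^{-M}\le2\eta$.

Take $\lambda=4/M$. The cap is inactive on $\{\pi>M\}$, and the labels are independent signs, so every predictor has capped risk at least $1-2\eta$. Apply Lemma 5.7. We have $\lambda p_{\rm eff}/n\le4\eta$ and $8\sqrt{k/n}\le\eta$. Since $T_M\le2T_R/\eta$, each of the other two error terms is at most $\eta$ when $C_\epsilon$ is large. Thus $\operatorname{err}(W)\ge1-9\eta=1-\epsilon$.

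**Part (b).** Set $k=\lceil5n/\epsilon\rceil$, $b=\lceil32\log k\rceil$ and $M=\lfloor R/4\rfloor$. Let $z$ consist of the principal coordinates $b+1,\dots,M$. Its total variance is $T=T_M-T_b$. The hypothesis gives $T\ge T_b$ and $T\ge T_M/2\ge T_R/16$. In particular, each coordinate of $z$ has variance at most $T/b$.

For any fixed vector $a$, we have $\mathbb E\|z-a\|^2\ge T$. The variance bound then gives $\mathbb E\|z-a\|\ge\sqrt{T-T/b}\ge\frac34\sqrt T$. Therefore
$$\mathbb P\big(\|z-a\|\le\tfrac12\sqrt T\big)\le e^{-b/32}\le\frac1k,\qquad\mathbb P\big(\|z\|>2\sqrt T\big)\le e^{-b/2}\le\frac1k .$$

Cover the ball $\{\|z\|\le2\sqrt T\}$ by at most $17^M$ balls of radius $\sqrt T/4$ (Vershynin, 2018, Corollary 4.2.13). By the first bound, the preimage of each in $\mathbb R^d$ is $(\sqrt T/4,k)$-isolated. By the second, these preimages cover all but $1/k$ of the measure.

Apply Lemma B.1 with $h=0$, $V=\{\pm1\}$ and $L=8/\sqrt T\le32/\sqrt{T_R}$. Let every covered example select its label and a set containing it. Then
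$$p_{\rm eff}\le n\log(1+2\cdot17^M)\le nR,\qquad\operatorname{err}(W)\le\frac1k+\frac{4n}k\le\epsilon .\qquad∎$$
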